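# Settling time versus sensor coverage for a Timoshenko beam

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flatness-based controller of Schmidt, Gehring and Irscheid brings a clamped Timoshenko beam with transport times $\tau_1<\tau_2$ to rest in time $2\tau_2$, using the state along the whole beam. This paper determines when a linear, time-invariant, static feedback can do with less. For every beam with constant parameters and distinct wave speeds, some neighborhood of a point $z_0\in[0,1)$ can be left unmeasured if and only if the prescribed settling time exceeds $2\tau_2+(1+z_0)\tau_1$. For the same beams, finitely many point sensors never give a finite settling time, and the optimal settling time with an unmeasured segment $[0,a)$ at the clamp is found exactly for $a\le\tau_1/(\tau_1+2\tau_2)$. The feedback constructions also cover smoothly varying parameters.

## I. Introduction

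Finite-time controllers for hyperbolic systems are commonly obtained from a state transformation, either into the hyperbolic controller form [2] or into a backstepping target system [3]. These transformations involve integrals over the spatial domain, and so do the resulting control laws (see [4] for a Timoshenko beam).

Schmidt, Gehring and Irscheid [1] carry out the first approach for a Timoshenko cantilever with a force and a torque at its tip. With their deadbeat parameters, the beam settles in time $2\tau_2$, where $\tau_1<\tau_2$ are the transport times of the two wave families. No controller is faster on all finite-energy states [5]. They also observe that their feedback still depends on the complete state. Whether this can be avoided is not obvious. Without in-domain coupling, finitely many point values suffice to reach the minimal time [6]. With coupling, tip dampers give exponential decay [7], and controllers with memory can trade distributed measurements for stored boundary values (e.g., [8]). These results do not say what a static finite-time feedback has to measure.

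This paper shows that the answer depends on the settling time $T$. For constant parameters and linear, time-invariant, static feedback, a neighborhood of $z_0\in[0,1)$ can be ignored exactly when
$$T>2\tau_2+(1+z_0)\tau_1 .$$
Thus the complete state is needed for all $T\le\tau_1+2\tau_2$, which includes the controller of [1]. Any gap in the measurement, however short, raises the optimal settling time by more than $\tau_1$. The size of this jump does not depend on the strength of the coupling.

The lower bound uses a branch point of the dispersion relation, an idea related to the anti-locality theorem of Segal and Goodman [9]. The matching construction perturbs a feedback whose characteristic function vanishes identically. This adapts Wang's method of dependent compensators for finite-dimensional pole placement [10], [11], and combines it with a compactness-uniqueness argument of the kind used in [5].

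Section II specifies the model and the class of feedbacks. Section III expresses feedbacks in terms of a flat output. The lower bound is proved in Section IV, and feedbacks that approach it are constructed in Section V. Section VI evaluates the results for the beam simulated in [1].

*Notation*: A finite real measure $h$ with compact support is identified with the entire function $h(s)=\int e^{\theta s}\,dh(\theta)$ and with the operator $(hy)(t)=\int y(t+\theta)\,dh(\theta)$. The largest and smallest points of its support are $\deg^+h$ and $\deg^-h$ (cf. [12]). Its restrictions to $\theta>0$ and $\theta<0$ are $[h]_>$ and $[h]_<$. The measures with an $L^2$ density form $\mathcal P$, and those supported in $D$ form $\mathcal P(D)$. For rows $f=(f_1,f_2)$ and $g=(g_1,g_2)$, let $f\wedge g=f_1g_2-f_2g_1$. An interval $L$ shortened by $\varepsilon$ at both ends is $L_\varepsilon$.

## II. Problem statement

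The displacement $w$ and the rotation angle $\varphi$ satisfy
$$
\begin{aligned}
\varrho S\,\partial_t^2w&=\partial_z\big(\kappa(\partial_zw-\varphi)\big),\\
J\,\partial_t^2\varphi&=\partial_z(EI\,\partial_z\varphi)+\kappa(\partial_zw-\varphi)
\end{aligned}\tag{1}
$$
for $z\in[0,1]$. The beam is clamped at $z=0$, and the input $u(t)\in\mathbb R^2$ consists of the force and the torque at $z=1$. The parameters are smooth positive functions of $z$. If they are constant, the beam is called *uniform*.

As in [1], the speeds $\sqrt{\kappa/(\varrho S)}$ and $\sqrt{EI/J}$ are assumed to differ at every point. They are labeled so that $\lambda_1(z)>\lambda_2(z)$. Put
$$\phi_i(z)=\int_0^z\frac{d\zeta}{\lambda_i(\zeta)},\qquad \tau_i=\phi_i(1),\qquad \bar\tau=\tau_1+\tau_2 .$$
A pointwise invertible linear transformation of the strains $\partial_zw-\varphi$, $\partial_z\varphi$ and the velocities $\partial_tw$, $\partial_t\varphi$ gives Riemann coordinates $x=(x_1^-,x_2^-,x_1^+,x_2^+)^T$ with
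$$\partial_tx=\operatorname{diag}(\Lambda,-\Lambda)\,\partial_zx+Ax,\qquad x^+(0,t)=-x^-(0,t),\tag{2}$$
and $x^-(1,t)=x^+(1,t)+Bu(t)$. Here $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$ and $B$ is invertible [1].

We use the standard $L^2$ solutions, which are continuous in $t$ with values in $L^2(0,1)^4$ and continuous in $z$ with values in $L^2_{\rm loc}$ (see [13]). The system is well posed in both time directions and has finite propagation speed. Solutions that share a state can be concatenated. A solution of (2) for all $t\in\mathbb R$ is called a *trajectory*.

A *feedback* is a condition
$$\int_{[0,1]}dN(z)\,x(z,t)=0,\tag{3}$$
where $N$ is a $2\times4$ matrix of finite real measures and the first two columns of $N(\{1\})$ form the identity matrix. Solving (3) for $x^-(1,t)$ gives $u(t)$. This class includes distributed gains, point sensors and the deadbeat controller of [1]. Applied to the deviation from a reference trajectory, (3) is a tracking controller.

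The feedback *settles in time* $T$ if every solution of (2) that satisfies (3) for almost all $t>0$ vanishes for $t\ge T$. It *ignores* a set $Z\subset[0,1]$ if $N$ vanishes on $Z$. The objective is to find out which pairs $T$ and $Z$ are compatible.

## III. Flatness-based parametrization of feedbacks

### A. Preliminary transformation

We use the following result of [1, Sec. III], which rests on [3]. There is a bounded, piecewise continuous kernel $K$ such that the invertible Volterra transformation
$$\bar x(z,t)=x(z,t)-\int_0^zK(z,\zeta)\,x(\zeta,t)\,d\zeta\tag{4}$$
turns the differential equation in (2) into
$$\partial_t\bar x^\mp=\pm\Lambda\,\partial_z\bar x^\mp+A_0^\mp(z)\,\bar x^\mp(0,t),$$
with bounded, strictly lower triangular matrices $A_0^\mp$.

As flat output we take $y(t)=x^-(0,t)$, the scaled reactions at the clamp. Integration along the characteristics gives fixed $r^-\in\mathcal P([-\tau_2,0])$ and $r^+\in\mathcal P([0,\tau_2])$ such that
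$$
\begin{aligned}
\bar x_1^-&=e^{\phi_1s}y_1,&\bar x_2^-&=e^{\phi_2s}y_2+[r^-e^{\phi_2s}]_>\,y_1,\\
\bar x_1^+&=-e^{-\phi_1s}y_1,&\bar x_2^+&=-e^{-\phi_2s}y_2-[r^+e^{-\phi_2s}]_<\,y_1,
\end{aligned}\tag{5}
$$
where $\phi_i=\phi_i(z)$. Through (4) and (5), trajectories correspond bijectively to signals $y\in L^2_{\rm loc}(\mathbb R)^2$.

### B. State functionals

Let a *gain* $n$ be a row of four finite real measures on $[0,1]$. Then $\int dn\,x=\int d\bar n\,\bar x$, where $n$ and the transformed gain $\bar n$ determine each other by
$$dn(\zeta)=d\bar n(\zeta)-\Big(\int_{[\zeta,1]}d\bar n(z)\,K(z,\zeta)\Big)d\zeta .\tag{6}$$
Let $h_i$ be the image of $\bar n_i^-$ under $\phi_i$ minus the image of $\bar n_i^+$ under $-\phi_i$. By (5), $\int dn\,x=fy$ with
$$f=\big(h_1+[r^-h_2]_>+[r^+h_2]_<,\ h_2\big).\tag{7}$$
We call $f$ a *state row* and $h=(h_1,h_2)$ its *profile*. Every pair of measures with $\operatorname{supp}h_i\subset[-\tau_i,\tau_i]$ occurs as a profile. The $L^2$ gains correspond bijectively and bicontinuously to the state rows with entries in $\mathcal P$.

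For $0\le\nu,\nu'<\tau_1$, a state row has *margins* $(\nu,\nu')$ if $\operatorname{supp}h_i\subset[\nu-\tau_i,\tau_i-\nu']$ for $i=1,2$. By (7), $h_1$ equals $f_1-r^-f_2$ on $\theta>0$ and $f_1-r^+f_2$ on $\theta<0$. Hence a row of compactly supported measures is a state row with these margins if and only if
$$
\begin{aligned}
\deg^-(f_1-r^+f_2)&\ge\nu-\tau_1,&\deg^-f_2&\ge\nu-\tau_2,\\
\deg^+(f_1-r^-f_2)&\le\tau_1-\nu',&\deg^+f_2&\le\tau_2-\nu'.
\end{aligned}\tag{8}
$$
Since $f\wedge g=(f_1-r^\mp f_2)g_2-f_2(g_1-r^\mp g_2)$, state rows with margins $(\nu_f,0)$ and $(\nu_g,0)$ satisfy
$$\operatorname{supp}(f\wedge g)\subset[\nu_f+\nu_g-\bar\tau,\ \bar\tau].\tag{9}$$
The atoms of $f_i$ are those of $h_i$. Therefore the atom of $f\wedge g$ at $\bar\tau$ is the determinant of the coefficients of $x^-(1,t)$ in the two functionals.

The feedback (3) now reads $Fy=0$, where $F$ consists of two state rows $f$ and $g$, and $\det F=f\wedge g$ has a unit atom at $\bar\tau$.

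**Lemma 1 (closed loop).**

(i) Suppose that $\det F=e^{\bar\tau s}$ and that $f,g$ have margins $(\nu,0)$. Then every initial state has a unique closed-loop solution, which depends continuously on it, and the feedback settles in time $2\bar\tau-\nu$.

(ii) If a feedback settles in time $T$, then $\det F=e^{\bar\tau s}$, and $\deg^-(l\wedge f)\ge\bar\tau-T$ and $\deg^-(l\wedge g)\ge\bar\tau-T$ for every state row $l$.

In particular, a feedback that settles in some finite time settles in time $2\bar\tau$.

*Proof.* If $\det F=e^{\bar\tau s}$, the entries of $F^{-1}$ are compactly supported measures, and
$$lF^{-1}=e^{-\bar\tau s}\,(l\wedge g,\ f\wedge l).\tag{10}$$

(i) By (9), the row (10) is supported in $[\nu-2\bar\tau,0]$. Let $y^0$ belong to the trajectory with $u=0$ through the given initial state. Put $y=F^{-1}\eta$, where $\eta=Fy^0$ for $t<0$ and $\eta=0$ for $t>0$. Then (3) holds for $t>0$. For every state row $l$, we have $ly=ly^0$ for $t<0$ and $ly=0$ for $t>2\bar\tau-\nu$. Taking point evaluations for $l$ shows that $y$ has the given initial state and settles as claimed. The construction is linear and continuous in the initial state.

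The difference of two closed-loop solutions with the same initial state, extended by zero to $t<0$, is a trajectory with $Fy=0$. It therefore vanishes.

(ii) If $F(s_0)y_0=0$ with $y_0\ne0$, the real or the imaginary part of $y_0e^{s_0t}$ gives a closed-loop solution that does not settle. So $\det F$ has no zeros. Being of exponential type, it is a multiple of an exponential, and its unit atom at $\bar\tau$ forces $\det F=e^{\bar\tau s}$.

For any test function $\eta$ supported in $t<0$, the signal $y=F^{-1}\eta$ satisfies (3) for $t>0$. Thus $lF^{-1}\eta$ vanishes for $t\ge T$, which means that (10) is supported in $\theta\ge-T$. ∎

## IV. Lower bound on the settling time

In this section the beam is uniform, and the feedback ignores
$$Z=(b,a)\cap[0,1],\qquad 0<a\le1,\qquad 0\le b<a\ \text{ or }\ b=-a .\tag{11}$$
The value $b=-a$ encodes the segment $[0,a)$. Write $N=N^{\rm o}+N^{\rm i}$, where the outer part $N^{\rm o}$ is the restriction to $[a,1]$. The inner part $N^{\rm i}$ is supported in $[0,b]$, and it is zero if $b=-a$.

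### A. Decomposition into waves

The flat output $y_0e^{st}$ gives $x=e^{zM(s)}Cy_0e^{st}$, where $C=[I_2,\,-I_2]^T$ and
$$M(s)=\operatorname{diag}(\sigma_1,\dots,\sigma_4)(sI_4-A),\qquad(\sigma_1,\dots,\sigma_4)=(\tau_1,\tau_2,-\tau_1,-\tau_2).$$
Inserting $e^{kz+st}$ into (1) shows that the eigenvalues of $M(s)$ solve
$$(k^2-\tau_1^2s^2)(k^2-\tau_2^2s^2)+c\,s^2=0,\qquad c=\frac{\varrho S}{EI}>0.\tag{12}$$

The $\sigma_\alpha$ are distinct. Hence, for $|s|>R$ with $R$ large, the eigenvalues $k_\alpha=\sigma_\alpha s+O(1)$ are simple and holomorphic, with $k_3=-k_1$ and $k_4=-k_2$. There are bounded holomorphic right and left eigenvectors $v_\alpha$ and $\tilde v_\alpha$ with $\tilde v_\alpha v_\alpha=1$ that tend to the $\alpha$-th unit vector as $s\to\infty$. With $l_\alpha=\tilde v_\alpha C$,
$$F=\sum_{\alpha=1}^4F_\alpha l_\alpha,\qquad F_\alpha(s)=\int e^{k_\alpha z}\,dN(z)\,v_\alpha\in\mathbb C^2 .\tag{13}$$
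As $l_3\wedge l_4\to1$, we may assume $|l_3\wedge l_4|\ge\frac12$. The splitting of $N$ gives $F_\alpha=F_\alpha^{\rm o}+F_\alpha^{\rm i}$.

The next lemma says that the outer sensors cannot respond only to waves running towards the clamp. It is the only place where $c\neq0$ is used.

**Lemma 2.** Neither $F_3^{\rm o}$ nor $\det[F_3^{\rm o},F_4^{\rm o}]$ vanishes identically.

*Proof.* By (12), $\xi=k^2/s$ solves $(\xi-\tau_1^2s)(\xi-\tau_2^2s)+c=0$. At $s=0$ this equation has the simple roots $\pm\mathrm i\sqrt c$. Near $s=0$, every eigenvalue is therefore $\sqrt s$ times a nonvanishing holomorphic function, and it changes sign around the origin.

Multiple eigenvalues occur at only finitely many $s$. Take a path that avoids these points, runs from $|s|>R$ to a small circle around $0$, follows the circle once, and returns the same way. Continuation along it carries $k_3$ to $k_1$ and $k_4$ to $k_2$, and likewise the spectral projectors $v_\alpha\tilde v_\alpha$. Each of the two vanishing statements is a holomorphic identity in the eigenvalues and projectors. They would thus imply $F_1^{\rm o}\equiv0$ and $\det[F_1^{\rm o},F_2^{\rm o}]\equiv0$, respectively.

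Both are false. By dominated convergence and the normalization of $N(\{1\})$, the matrix $[e^{-k_1}F_1^{\rm o},\,e^{-k_2}F_2^{\rm o}]$ tends to $I_2$ as $s\to+\infty$. ∎

### B. Growth estimates

For $H$ holomorphic on $|s|>R$, write $H\preceq\mu$ if $H(s)=O(e^{\mu|\Re s|})$ for $\Re s\le0$. We use the implication
$$H\not\equiv0,\quad H\preceq\mu,\quad H=O(e^{-\mu'\Re s})\text{ for }\Re s\ge0\quad\Longrightarrow\quad\mu\ge\mu'.\tag{14}$$
Indeed, if $\mu<\mu'$, then $e^{\mu s}H$ is bounded and hence holomorphic at infinity. It decays exponentially along the positive real axis, so it is zero.

**Theorem 1.** If a feedback for a uniform beam settles in time $T$ and ignores the set (11), then
$$\min\{T,2\bar\tau\}\ \ge\ \max\big\{2\tau_2+(1+a)\tau_1,\ \ 2\tau_1+(1+a)\tau_2+(a-b)\tau_1\big\}.\tag{15}$$
In particular, no feedback that uses only finitely many point values settles in finite time.

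*Proof.* By Lemma 1 we may assume $T=2\bar\tau-\nu$ with $\nu\ge0$. The supports of $N^{\rm o}$ and $N^{\rm i}$ give
$$F_1,\ F_2,\ F_3^{\rm i}\preceq b\tau_1,\qquad F_4^{\rm i}\preceq b\tau_2.\tag{16}$$
For $\Re s\ge0$ they give $F_3^{\rm o}=O(e^{-a\tau_1\Re s})$ and $F_4^{\rm o}=O(e^{-a\tau_2\Re s})$.

The rows of $e^{M(s)}C$ are the state rows of the point values at $z=1$. By Lemma 1(ii), their wedge products with $f$ and $g$ are $\preceq\bar\tau-\nu$. Since $\tilde v_\beta e^{M}C=e^{k_\beta}l_\beta$, (13) yields
$$\sum_{\alpha\ne\beta}(l_\beta\wedge l_\alpha)F_\alpha\preceq\bar\tau-\nu+\sigma_\beta .\tag{17}$$

For $\beta=4$, (16) and (17) give $F_3^{\rm o}\preceq\max\{\tau_1-\nu,\,b\tau_1\}$. As $b<a$, Lemma 2 and (14) imply
$$\tau_1-\nu\ge a\tau_1,$$
which is the first bound in (15).

It follows that $F_3^{\rm o}\preceq\tau_1-\nu$. Together with (17) for $\beta=3$, this gives $F_\alpha\preceq\tau_2-\nu$ for all $\alpha$. Put $\mu=b\tau_1+\tau_2-\nu$, which is positive. In the Cauchy–Binet expansion
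$$e^{\bar\tau s}=\det F=\sum_{\alpha<\beta}(l_\alpha\wedge l_\beta)\det[F_\alpha,F_\beta],$$
the left side and all terms containing $F_1$ or $F_2$ are $\preceq\mu$. Hence $\det[F_3,F_4]\preceq\mu$. Moreover,
$$\det[F_3^{\rm o},F_4^{\rm o}]=\det[F_3,F_4]-\det[F_3^{\rm i},F_4]-\det[F_3^{\rm o},F_4^{\rm i}]\preceq\mu,$$
where the last term is covered by $\tau_1-\nu+b\tau_2\le\mu$. Lemma 2 and (14) now give $\mu\ge a\bar\tau$, which is the second bound.

A feedback with finitely many point values ignores some interval $(b,1)$. For $a=1$, the second bound exceeds $2\bar\tau$, so (15) cannot hold. ∎

*Remark 1.* Theorem 1 remains true if $w$ and $\varphi$ themselves are also measured outside $Z$. They are integrals of the state, so Lemma 1 applies. On exponential trajectories they equal the velocities divided by $s$. Thus $dN$ in (13) becomes $dN+s^{-1}dN'$ with $N'$ vanishing on $Z$, and the proofs above are unchanged.

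## V. Feedback design with unmeasured regions

The beam need not be uniform from here on. Let $Z$ be an interval $(b,a)$ or $[0,a)$ with $a<1$, and fix
$$0\le\nu<\tau_1-\phi_1(a).\tag{18}$$
Then also $\nu<\tau_2-\phi_2(a)$. In view of Lemma 1, we look for two state rows with margins $(\nu,0)$ and gains vanishing on $Z$ whose wedge product is a nonzero multiple of $e^{\bar\tau s}$.

### A. Admissible rows

For small $\varepsilon\ge0$, let $Z^\varepsilon$ be the $\varepsilon$-neighborhood of $Z$ in $[0,1]$, with $Z^0=Z$. Put
$$D_{i,\varepsilon}=\{\theta\in[\nu-\tau_i+\varepsilon,\ \tau_i-\varepsilon]:\ |\theta|\notin\phi_i(Z^\varepsilon)\},\qquad D_i=D_{i,0}.$$
Let $\mathcal W_\varepsilon$ be the Hilbert space of state rows with margins $(\nu+\varepsilon,\varepsilon)$ whose gain is in $L^2$ and vanishes on $Z^\varepsilon$. Three properties are needed.

**(P1) Profiles can be prescribed outside the gap.** Let $h_i$ be measures on $D_{i,\varepsilon}$. Add to the corresponding gain $\bar n$ an $L^2$ density on $Z^\varepsilon$ such that $n$ vanishes there. By (6), this density solves a Volterra equation of the second kind, so it exists and is unique. The resulting state row $\mathcal Eh$ has margins $(\nu+\varepsilon,\varepsilon)$ by (18).

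The entries of $\mathcal Eh-h$ lie in $\mathcal P$. On $L^2$ profiles, $\mathcal E$ maps into $\mathcal W_\varepsilon$, and $h\mapsto\mathcal Eh-h$ is compact, because the integral operators in (6) and (7) have square integrable kernels.

**(P2) If $\varepsilon<\varepsilon'$, then $e^{\sigma s}\mathcal W_{\varepsilon'}\subset\mathcal W_\varepsilon$ for small $|\sigma|$.** Let $f\in\mathcal W_{\varepsilon'}$ have the gain $n$. By (8), $e^{\sigma s}f$ is a state row with the required margins. Its gain $n'$ satisfies $\int dn'\,x(\cdot,0)=\int dn\,x(\cdot,\sigma)$ on every trajectory. If $x(\cdot,0)$ is supported in $Z^\varepsilon$ and $u=0$, then $x(\cdot,\sigma)$ is supported in $Z^{\varepsilon'}$ by finite propagation speed. Hence $n'$ vanishes on $Z^\varepsilon$.

**(P3) For each $s_0\in\mathbb C$, the values $f(s_0)$ with $f\in\mathcal W_\varepsilon$ span $\mathbb C^{1\times2}$.** By (6) and (18), $\mathcal W_\varepsilon$ contains the rows of all $L^2$ gains supported in a short interval just to the right of $Z^\varepsilon$. Suppose that $f(s_0)y_0=0$ for all of them. Then the trajectory $X(z)e^{s_0t}$ with flat output $y_0e^{s_0t}$ vanishes on that interval. Since $X$ solves a linear ordinary differential equation, $y_0=0$.

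### B. Construction of the feedback

The design has two parameters, $q>0$ and $\omega\ge0$. Define
$$
\begin{gathered}
\pi_1=e^{(q-\omega)s}+e^{-(q+\omega)s},\\
\ell_+=\max\{\tau_2,\ \tau_1+q-\omega\},\qquad \ell_-=\nu-\max\{\tau_2,\ \tau_1+q+\omega\},\\
L=[\ell_-,\ell_+],\qquad m_+=\bar\tau-\ell_+,\qquad m_-=2\nu-\bar\tau-\ell_- .
\end{gathered}
$$
The following conditions involve only transport times and not the coupling.

**Lemma 3 (design).** Assume (18) and

- (A1) $m_\pm\in D_1$, and the numbers $m_\pm-\omega+q$, $m_\pm-\omega-q$ and $\tau_1-\omega-q$ lie in $D_2$;
- (A2) $\pi_1\mathcal P(D_{1,\varepsilon})+\mathcal P(D_{2,\varepsilon})=\mathcal P(L_\varepsilon)$ for all small $\varepsilon\ge0$.

Then some feedback ignores $Z$ and settles in time $2\bar\tau-\nu$. It consists of $L^2$ gains and finitely many point values.

*Proof. Step 1: an auxiliary column.* Let
$$\pi_2=d-[r^-\pi_1]_>-[r^+\pi_1]_<,\qquad\pi=(\pi_1,\pi_2)^T,\qquad\pi^\perp=(\pi_2,-\pi_1),$$
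so that $\pi^\perp\wedge f=f\pi$. As $\pi_1$ has countably many zeros, we can choose a real $d\ne0$ such that $\pi(s)\ne0$ for all $s\in\mathbb C$. By the Riemann–Lebesgue lemma, $|\pi|$ is then bounded away from zero on the imaginary axis.

By construction, $\deg^+(\pi_2+r^-\pi_1)\le0\le\deg^-(\pi_2+r^+\pi_1)$. The identity
$$f\pi=(f_1-r^\mp f_2)\pi_1+f_2(\pi_2+r^\mp\pi_1)$$
and (8) show that $f\pi$ is supported in $L_\varepsilon$ whenever $f$ has margins $(\nu+\varepsilon,\varepsilon)$.

By (P1), $(\mathcal Eh)\pi$ differs from $h_1\pi_1+d\,h_2$ by an element of $\mathcal P$, which depends compactly on $h\in L^2$. So by (A2), $\mathcal W_\varepsilon\pi$ is closed and of finite codimension in $\mathcal P(L_\varepsilon)$. With (P2) and (P3), Lemma 4 in the Appendix gives
$$\mathcal W_\varepsilon\,\pi=\mathcal P(L_\varepsilon).\tag{19}$$

*Step 2: two dependent rows.* By (A1), $\mathcal E$ applies to $h^\pm=e^{m_\pm s}(d,-\pi_1)$ with $\varepsilon=0$. Since $h_1^\pm\pi_1+d\,h_2^\pm=0$, we have $(\mathcal Eh^\pm)\pi\in\mathcal P(L)$. By (19) there are
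$$f^\pm\in\mathcal Eh^\pm+\mathcal W_0\quad\text{with}\quad f^\pm\pi=0 .$$
Because $\pi$ has no zeros, $f^\pm=\gamma_\pm\pi^\perp$ with entire functions $\gamma_\pm$ that are real on the real axis.

The entries of $(\gamma_\pm-e^{m_\pm s})\pi^\perp$ lie in $\mathcal P$. Hence $\gamma_\pm-e^{m_\pm s}$ is square integrable on the imaginary axis. As an entire quotient of functions of exponential type, it is of exponential type, and the Paley–Wiener theorem places it in $\mathcal P$ (see [14] for both facts).

For $g\in\mathcal W_0$, (9) shows that $\gamma_\pm\,g\pi=f^\pm\wedge g$ is supported in $Q=[2\nu-\bar\tau,\bar\tau]$. By (19), $g\pi$ can approximate a unit mass at either end of $L$. It follows that
$$\gamma_\pm-e^{m_\pm s}\in\mathcal P,\qquad\operatorname{supp}\gamma_\pm\subset[m_-,m_+].\tag{20}$$

*Step 3: removal of common zeros.* Let $\mathcal K=\{f\in\mathcal W_0:f\pi=0\}$. We claim that for each $s_0\in\mathbb C$, some $f\in\mathcal K$ has $f(s_0)\ne0$. It suffices to find such an $f$ in the complexification.

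Fix a small $\varepsilon>0$. By (P3), there is a complex $f'\in\mathcal W_\varepsilon$ with $f'(s_0)=\pi^\perp(s_0)$. Then $f'\pi$ vanishes at $s_0$, so $f'\pi/(s-s_0)$ again has an $L^2$ density on $L_\varepsilon$. By (19), it equals $f''\pi$ for a complex $f''\in\mathcal W_\varepsilon$. Let $\chi$ have a smooth density supported close to $0$, with $\chi(s_0)\ne0$. By (P2), the row $\chi\cdot(f'-(s-s_0)f'')$ lies in the complexification of $\mathcal K$, and it is nonzero at $s_0$. This proves the claim.

The function $\gamma_+$ has at most countably many zeros $s_j$. By the claim, each set $\{f\in\mathcal K:(f^-+f)(s_j)=0\}$ is closed and nowhere dense in $\mathcal K$. Baire's theorem allows us to change $f^-$ by an element of $\mathcal K$ so that $\gamma_+$ and $\gamma_-$ have no common zero. Property (20) still holds.

The intervals $L_\varepsilon+m_-$ and $L_\varepsilon+m_+$ cover $Q_\varepsilon$ for small $\varepsilon$, because $2|L|\ge4\tau_2-2\nu>|Q|$. By (20) and the compactness of convolution with an $L^2$ function on bounded intervals, $\gamma_+\mathcal P(L_\varepsilon)+\gamma_-\mathcal P(L_\varepsilon)$ is closed and of finite codimension in $\mathcal P(Q_\varepsilon)$. A second application of Lemma 4 gives
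$$\gamma_+\mathcal P(L)+\gamma_-\mathcal P(L)=\mathcal P(Q).\tag{21}$$

*Step 4: perturbation.* Put $h^0=(0,\,e^{\tau_2s}/d)$ if $\ell_+=\tau_2$, and $h^0=(e^{\tau_1s},\,-e^{(\tau_1-\omega-q)s}/d)$ otherwise. In both cases $h_1^0\pi_1+d\,h_2^0=e^{\ell_+s}$. By (A1), $g^0=\mathcal Eh^0$ is defined, and
$$f^+\wedge g^0=\gamma_+\,g^0\pi\in e^{\bar\tau s}+\mathcal P .$$
Since $f^+\wedge f^-=0$, the formula
$$\Psi(\delta,\tilde f,\tilde g)=(f^++\tilde f)\wedge(f^-+\delta g^0+\tilde g)-\delta e^{\bar\tau s}$$
defines a continuous polynomial map $\mathbb R\times\mathcal W_0^2\to\mathcal P(Q)$ with $\Psi(0,0,0)=0$. Its derivative with respect to $(\tilde f,\tilde g)$ at the origin is
$$(\tilde f,\tilde g)\mapsto\gamma_+\,\tilde g\pi-\gamma_-\,\tilde f\pi ,$$
which is onto by (19) and (21). The implicit function theorem, applied on a complement of its kernel, gives a zero of $\Psi$ for every small $\delta\ne0$.

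The two rows obtained have margins $(\nu,0)$, gains that vanish on $Z$, and the wedge product $\delta e^{\bar\tau s}$. Their coefficient matrix of $x^-(1,t)$ therefore has determinant $\delta$. Multiplication by its inverse gives a feedback with $\det F=e^{\bar\tau s}$, and Lemma 1(i) applies. ∎

### C. Optimal settling times

The first choice of $q$ and $\omega$ gives the main result.

**Theorem 2.** Let $z_0\in[0,1)$. If
$$T>\tau_1+2\tau_2+\phi_1(z_0),\tag{22}$$
then some feedback settles in time $T$ and ignores a neighborhood of $z_0$ in $[0,1]$. For a uniform beam, (22) reads $T>2\tau_2+(1+z_0)\tau_1$ and is also necessary.

*Proof.* Necessity follows from Theorem 1, because a neighborhood of $z_0$ contains a set (11) with $a>z_0$. Sufficiency for $z_0=0$ follows from Theorem 3 below with small $a$.

Let $z_0>0$ and $p_i=\phi_i(z_0)$. We may assume $T=2\bar\tau-\nu$ with $0\le\nu<\tau_1-p_1$. Since $\phi_2-\phi_1$ is strictly increasing, we can take $\omega=0$ and
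$$p_2-p_1<q<\min\{p_2,\ \tau_2-\tau_1\}.$$
Then $L=[\nu-\tau_2,\tau_2]$, $m_+=\tau_1$ and $m_-=\nu-\tau_1$. The four numbers $m_\pm+q$ and $m_\pm-q$ lie in $L$, and we choose $q$ so that none of them equals $\pm p_2$. For a sufficiently short interval $Z$ around $z_0$, (18) and (A1) then hold.

The set $D_{2,\varepsilon}$ is $L_\varepsilon$ with two short intervals around $\pm p_2$ removed. For (A2), it suffices to represent any $\eta\in\mathcal P$ supported in one of them. Write
$$\eta=\pi_1\,(e^{\mp qs}\eta)-e^{\mp2qs}\eta .$$
Here $e^{\mp qs}\eta$ is supported near $\pm(p_2-q)\in(-p_1,p_1)$, and $e^{\mp2qs}\eta$ near $\pm(p_2-2q)\in(-p_2,p_2)$. For short $Z$ and small $\varepsilon$, these supports lie in $D_{1,\varepsilon}$ and $D_{2,\varepsilon}$, respectively. Lemma 3 completes the proof. ∎

The second choice removes a whole segment at the clamp. For $0<a<1$, let $T^*(a)$ be the infimum of the settling times of feedbacks that ignore $[0,a)$, with $T^*(a)=\infty$ if there are none. With $p_i=\phi_i(a)$, put
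$$T_1=\tau_1+2\tau_2+p_1,\qquad T_2=2\tau_1+\tau_2+2p_1+p_2,\qquad T_3=2(\tau_2+p_1+p_2).$$

**Theorem 3.** If $\max\{T_1,T_2,T_3\}<2\bar\tau$, then $T^*(a)\le\max\{T_1,T_2,T_3\}$.

For a uniform beam, let $a^*=\tau_2/(2\tau_1+\tau_2)$. Then $T^*(a)=\infty$ for $a>a^*$, and
$$T^*(a)=\max\big\{2\tau_2+(1+a)\tau_1,\ (1+a)(2\tau_1+\tau_2)\big\}\tag{23}$$
for $0<a\le\tau_1/(\tau_1+2\tau_2)$. If in addition $\tau_2\le\sqrt2\,\tau_1$, then (23) holds for all $0<a<a^*$.

*Proof.* Let $\max\{T_1,T_2,T_3\}<2\bar\tau-\nu$ with $\nu\ge0$, that is,
$$\nu<\min\{\tau_1-p_1,\ \ \tau_2-2p_1-p_2,\ \ 2(\tau_1-p_1-p_2)\}.$$
Take $\omega=\min\{\nu/2,p_2\}$. The inequalities
$$\tau_1-\omega>q+p_2,\qquad\tau_2-\nu>2q+p_2,\qquad\tau_1-\nu+\omega>q+p_2\tag{24}$$
hold for $q=p_1$, and hence for some $q>p_1$. By definition,
$$m_+=\min\{\tau_1,\ \tau_2-q+\omega\},\qquad m_-=\nu-\min\{\tau_1,\ \tau_2-q-\omega\}.$$
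Consider the intervals $Y_\pm=[m_\pm-\omega-q,\ m_\pm-\omega+q]$. From (24),
$$Y_+\subset(p_2,\tau_2],\qquad Y_-\subset[\nu-\tau_2,-p_2).$$
Since $0\le\omega\le p_2$, it follows that $q<m_+\le\tau_1$ and $\nu-\tau_1\le m_-<-q$. Together with the first inequality in (24), this proves (A1).

For (A2) with $\varepsilon=0$, put
$$U_+=[-\omega,\ \tau_1+q-\omega],\qquad U_-=[\nu-\tau_1-q-\omega,\ -\omega].$$
The set $D_1$ contains $[q,\tau_1]$ and $[\nu-\tau_1,-q]$. Modulo $\pi_1\mathcal P(D_1)$, any piece of a function can therefore be shifted by $\pm2q$ within $U_+$, or within $U_-$, with a change of sign. The intervals $Y_\pm\subset U_\pm\cap D_2$ have length $2q$, so finitely many such shifts move every function on $U_\pm$ into $D_2$. The rest of $L$ already lies in $D_2$.

For small $\varepsilon>0$ the same argument works after moving $Y_\pm$ and the outer ends of $U_\pm$ by $\varepsilon$ towards the origin, because $q>p_1$ and (24) are strict. Lemma 3 gives the upper bound.

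For a uniform beam, $p_i=a\tau_i$. Theorem 1 with $b=-a$ gives $T^*(a)\ge\max\{T_1,T_2\}$, which is the right side of (23). It also gives $T^*(a)=\infty$ if $T_2>2\bar\tau$, that is, if $a>a^*$.

For $a<a^*$ we have $\max\{T_1,T_2\}<2\bar\tau$, so the two bounds agree whenever $T_3\le\max\{T_1,T_2\}$. Now $T_3\le T_1$ is equivalent to $a\le\tau_1/(\tau_1+2\tau_2)$, and this number is smaller than $a^*$. Likewise, $T_3\le T_2$ is equivalent to $(1+a)\tau_2\le2\tau_1$, which holds for all $a<a^*$ if $\tau_2^2\le2\tau_1^2$. ∎

## VI. Example

The uniform beam simulated in [1] has $\tau_1=0.8$ and $\tau_2=1.4$. For this beam, Theorems 1–3 give the following values.

| Unmeasured part of the beam | Infimum of the settling times |
|---|---|
| none | $2.8$, attained in [1] |
| some neighborhood of $z_0\in[0,1)$ | $3.6+0.8z_0$ |
| $[0,a)$ with $0<a\le2/9$ | $3.6+0.8a$ |
| $[0,a)$ with $2/9<a<4/11$ | between $\max\{3.6+0.8a,\ 3+3a\}$ and $2.8+4.4a$ |
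| $[0,a)$ with $a>7/15$ | $\infty$ |
| all but finitely many points | $\infty$ |

The entire beam must thus be measured for every settling time up to and including $3.6$. With settling time $4.4$, more than a third of it can be left without sensors.

## VII. Concluding remarks

For uniform beams, the dependence of the controller in [1] on the complete state is shared by every feedback (3) that settles in time $\tau_1+2\tau_2$ or less. This constant is sharp. Beyond it, Theorem 2 identifies exactly which points of the beam remain indispensable.

The lower bounds are proved only for constant parameters, and they do not cover nonlinear, time-varying or dynamic controllers. For $\tau_2>\sqrt2\,\tau_1$ and long unmeasured segments, the bounds in Theorem 3 do not meet. The construction establishes existence but gives no estimate of the gains, which may be large because the last step inverts a matrix with small determinant.

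## Appendix: A surjectivity lemma

**Lemma 4.** Let $L$ be a compact interval. For all small $\varepsilon\ge0$, let $V_\varepsilon\subset\mathcal P(L_\varepsilon)$ be a closed subspace of finite codimension whose elements have no common zero in $\mathbb C$. Suppose that, whenever $\varepsilon<\varepsilon'$, we have $e^{\sigma s}V_{\varepsilon'}\subset V_\varepsilon$ for all small $|\sigma|$. Then $V_\varepsilon=\mathcal P(L_\varepsilon)$ for all small $\varepsilon\ge0$.

*Proof.* Let $\psi\in L^2(L_\varepsilon)$ be orthogonal to $V_\varepsilon$, extend it by zero, and fix $\varepsilon'>\varepsilon$. All small translates of $\psi$ are orthogonal to $V_{\varepsilon'}$. Let $\tilde\psi$ be the convolution of $\psi$ with a mollifier of sufficiently small support. Then $\tilde\psi$ and all its derivatives are orthogonal to $V_{\varepsilon'}$.

Their restrictions to $L_{\varepsilon'}$ therefore span a finite-dimensional space that is invariant under differentiation. If this space were nonzero, its complexification would contain a function $e^{s_0\theta}$, and $s_0$ would be a common zero of $V_{\varepsilon'}$. Hence $\tilde\psi=0$ on $L_{\varepsilon'}$. Shrinking the mollifier and then letting $\varepsilon'\downarrow\varepsilon$ gives $\psi=0$. ∎
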